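# Thresholded Lasso Bandit: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper returns to the regret bounds of Ariu, Abe and Proutière (2022) for sparse contextual linear bandits with dimension $d$ and horizon $T$. At fixed sparsity, and up to a factor $\log\log d$, these bounds are $\mathcal O(\log d+\log T)$ under a margin condition and $\mathcal O(\log d+\sqrt T)$ without it. We show that they are false for the algorithm as published, whose regret can be of order $\log d\log T$ and $\sqrt{T\log d}$, respectively. We then repair its threshold-and-refit step and prove both bounds in full for the repaired algorithm, with the same assumptions, the same inputs and a slightly better dependence on the sparsity. The proof is short. On one good event, the estimate is always about as accurate as the Lasso, and it eventually equals least squares on the true support. Only scalar concentration inequalities are needed.

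## 1 Introduction

In a linear contextual bandit, a learner is shown $K$ feature vectors in $\mathbb R^d$ in every round and picks one. The mean reward is the inner product of that vector with an unknown parameter $\theta$. Often $d$ is very large, while at most $s_0\ll d$ coordinates of $\theta$ are non-zero. The Lasso then estimates $\theta$ at a price logarithmic in $d$. This price is paid in every round, so it multiplies the part of the regret that grows with the horizon.

Ariu et al. (2022) proposed to pay it only once. Their Thresholded (TH) Lasso bandit estimates the support of $\theta$ by thresholding the Lasso, runs least squares on that support, and plays greedily. With $\tau$ of order $s_0^2\log s_0\log d\log\log d$, their main results (Theorems 5.2 and 5.3) bound the regret by a constant times
$$\tau+s_0(\log s_0)^{3/2}\log T+s_0^2\qquad\text{and}\qquad \tau+(\log s_0)\sqrt{s_0T}+s_0^2,$$
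with and without the margin condition. We make three contributions.

**(i) Counterexamples.** Both theorems are false as stated. One instance shows that the term $\tau$ is too small. Another shows that the dependence on $d$ and $T$ fails even for $s_0=2$. We therefore do not claim a proof for the published algorithm, and we determine its true dependence on $d$ and $T$ instead.

**(ii) Regret Guarantees.** We change the threshold-and-refit step and prove the bounds $\mathcal O(\tau+s_0\log T)$ and $\mathcal O(\tau+\sqrt{s_0T})$, which imply the two displayed above. The repaired algorithm is still greedy, solves only convex programs, does not know $s_0$, and can be parameter-free.

**(iii) A Short Proof.** The support is recovered exactly, by a deterministic argument, so we never condition on a random support. We need no matrix Chernoff bound, no Bernstein-type inequality and no discretization of the reward gap. One argument covers both choices of input. The proof (Appendices A and B) quotes only the Azuma–Hoeffding inequality and does not use the counterexamples.

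*Table 1. Regret up to constant factors.*

| Algorithm | Result | With margin | Without margin |
|---|---|---|---|
| TH Lasso | lower bound for $s_0=2$ (Prop. 6.2) | $\log d\log T$ | $\sqrt{T\log d}$ |
| TH Lasso | upper bound (Prop. 6.3) | $s_0^2\tau+s_0^2\log d\log T$ | $s_0^2\tau+\sqrt{s_0T\log d}$ |
| Repaired | upper bound (Thms. 5.2, 5.3) | $\tau+s_0\log T$ | $\tau+\sqrt{s_0T}$ |

## 2 Related Work

Bastani and Bayati (2020) and Wang et al. (2018) study sparse bandits under the margin condition of Goldenshluger and Zeevi (2013). Using forced exploration, they obtain regrets $\mathcal O(s_0^2(\log d+\log T)^2)$ and $\mathcal O(s_0^2(s_0+\log d)\log T)$. Without a margin, Kim and Paik (2019) obtain $\mathcal O(s_0\sqrt T\log(dT))$. Oh et al. (2021) show that, under symmetry assumptions, greedy play needs neither forced exploration nor knowledge of $s_0$. We use their comparison of Gram matrices and reprove it in Lemma 5.4.

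Lee et al. (2025) point out that Lemma 5.8 of Ariu et al. (2022) uses an $\ell_2$ bound on the features where only an $\ell_\infty$ bound is assumed. They restate the result with $s_0^2$ in front of $\log T$. Our counterexamples concern two other steps, and our upper bound keeps the factor $s_0$ under the $\ell_\infty$ assumption. In a model with arm-specific parameters, Liu and Song (2025) obtain regret $\mathcal O(s_0\log s_0(\log d+\log T))$ with a three-stage algorithm based on the thresholded Lasso. We know of no other proof of the bounds of Ariu et al. under their assumptions.

The repair combines three known ideas. Thresholding and refitting twice is the iterative procedure of Zhou (2010). Requiring the refit to fit nearly as well as the Lasso is close to the fitness thresholding of Belloni and Chernozhukov (2013). Minimizing the $\ell_1$ norm outside an approximate support is due to Vaswani and Lu (2010).

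The analysis uses the basic inequality for the Lasso (Bühlmann and van de Geer, 2011) and Maurey's sampling argument, in a form close to the transfer principle of Oliveira (2013). Comparing an adaptive Gram matrix with a deterministic one goes back to Lai and Wei (1982). As in Lee et al. (2025), we compare with the Gram matrix of the best arm.

## 3 Model and Assumptions

### 3.1 Model and Notation

In round $t$, a list $\mathcal A_t$ of $K$ vectors in $\mathbb R^d$ is drawn from a law $p_A$, independently of the past. The learner pulls $A_t\in\mathcal A_t$ and observes $r_t=\langle A_t,\theta\rangle+\varepsilon_t$. Given the past, $\mathcal A_t$ and $A_t$, the noise is centered and sub-Gaussian with variance proxy $\sigma^2$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\max_{A\in\mathcal A_t}\langle A-A_t,\theta\rangle .$$
A policy is *greedy* if $A_t$ maximizes $\langle A,\hat\theta_t\rangle$ for some $\hat\theta_t$ computed from earlier rounds, with ties broken uniformly at random.

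**Notation.** Let $S$ be the support of $\theta$ and $s=|S|$. We assume $s\ge1$, since otherwise the regret is zero. The vector $x_B$ agrees with $x$ on $B$ and vanishes elsewhere. The *cone* is the set $\{x:\|x_{S^c}\|_1\le3\|x_S\|_1\}$. We write $\|x\|_M^2=x^\top Mx$. With $\mathcal A=(A^1,\dots,A^K)$ a generic draw from $p_A$, put
$$\Sigma=\frac1K\sum_{k}\mathbb E[A^k(A^k)^\top],\qquad \hat\Sigma_t=\frac1t\sum_{i\le t}A_iA_i^\top,\qquad \xi_t=\frac1t\sum_{i\le t}\varepsilon_iA_i .$$
The squared error $\ell_t(\beta)=\frac1t\sum_{i\le t}(r_i-\langle A_i,\beta\rangle)^2$ satisfies
$$\ell_t(\theta+x)-\ell_t(\theta)=\|x\|_{\hat\Sigma_t}^2-2\langle\xi_t,x\rangle. \tag{1}$$
*Least squares on $B$* minimizes $\ell_t$ over vectors supported on $B$. We drop the index $t$ when it is fixed.

### 3.2 Assumptions

The assumptions and their numbering are those of Ariu et al. (2022).

**Assumption 3.1** (Sparsity and boundedness). We have $s\le s_0$, $\|\theta\|_1\le s_1$ and $\theta_{\min}:=\min_{j\in S}|\theta_j|\ge s_2/s_0$. Also $\|A^k\|_\infty\le s_A$ for all $k$.

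**Assumption 3.2** (Compatibility). On the cone, $\phi_0^2\|x_S\|_1^2\le s_0\|x\|_\Sigma^2$, where $\phi_0>0$.

**Assumption 3.3** (Relaxed symmetry). For some $\nu\ge1$ and every measurable set $E$, $\mathbb P(-\mathcal A\in E)\le\nu\,\mathbb P(\mathcal A\in E)$.

For $\beta\in\mathbb R^d$, sort the arms by increasing $\langle A^k,\beta\rangle$, breaking ties uniformly at random. Let $M_k(\beta)$ be the second-moment matrix of the arm in position $k$.

**Assumption 3.4** (Balanced covariance). For some $C_{\rm b}\ge1$, all $\beta$ and all $1<k<K$, we have $M_k(\beta)\preceq C_{\rm b}(M_1(\beta)+M_K(\beta))$.

Call a set $B\supseteq S$ *admissible* if $|B|\le s_0+4\nu C_{\rm b}\sqrt{s_0}/\phi_0^2$.

**Assumption 3.5** (Sparse positive definiteness). For some $\alpha>0$, $\|x\|_\Sigma^2\ge\alpha\|x\|_2^2$ whenever $x$ is supported on an admissible set.

Ariu et al. state Assumption 3.4 for each strict ordering of the arms and a fixed vector. They apply it to every estimate, so one constant must serve for all $\beta$. For contexts with a density, the setting in which Oh et al. (2021) introduced it, summing over the orderings gives our version, and the case $\beta=0$ is trivial. For other contexts, our version specifies how ties are counted.

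A *constant* may depend on $\sigma,s_A,s_1,s_2,\phi_0,\nu,C_{\rm b},K,\alpha$, and on the margin constant $C_{\rm m}$ where that is assumed. It never depends on $s_0,d,t,T$ or the input $\lambda_0$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$.

## 4 Algorithm

> **Algorithm 1: Guarded TH Lasso Bandit.** Input: $\lambda_0$. Set $\hat\theta_1=\hat\theta_2=0$.
>
> In each round $t$, play greedily with $\hat\theta_t$. Then, if $t\ge2$:
>
> 1. Set $\rho_t=\sqrt{2\log t\log d/t}$, $\ \lambda_t=\lambda_0\rho_t$ and $F_t(\beta)=\ell_t(\beta)+\lambda_t\|\beta\|_1$.
> 2. Compute the Lasso $\beta^{(0)}\in\arg\min F_t$. Set $\hat S_0=\{j:|\beta^{(0)}_j|>4\lambda_t\}$ and $n=|\hat S_0|$.
> 3. Set $\mathcal C_t=\{\beta:F_t(\beta)\le F_t(\beta^{(0)})+n\lambda_t\rho_t\}$.
> 4. For $i=1,2$, set $\hat S_i=\{j:|\beta^{(i-1)}_j|>\rho_t\sqrt n\}$. Among the points of $\mathcal C_t$ that minimize $\|\beta_{\hat S_i^c}\|_1$, let $\beta^{(i)}$ be one that minimizes $\ell_t$.
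> 5. Set $\hat\theta_{t+1}=\beta^{(2)}$.

The original TH Lasso bandit shares steps 1 and 2. It then returns least squares on $\hat S_1=\{j\in\hat S_0:|\beta_j^{(0)}|\ge4\lambda_t\sqrt n\}$.

Algorithm 1 replaces the factor $4$ in this last threshold by $1/\lambda_0$, makes two passes, and keeps each refit inside the compact convex set $\mathcal C_t$. Whenever least squares on $\hat S_i$ lies in $\mathcal C_t$, the refit is just least squares on $\hat S_i$.

## 5 Performance Guarantees

Define
$$\tau=s_0^2\log(2s_0)\log d\,\log\log d .$$
For $s_0\ge2$, this is the $\tau$ of Ariu et al. up to a constant factor. (Theirs vanishes at $s_0=1$.) We allow any input with
$$\frac{c_*}{\sqrt{\log\log d}}\le\lambda_0\le\frac1{c_*}, \tag{2}$$
where $c_*\ge1$ is a sufficiently large constant. Once $d$ exceeds the constant $\exp(\exp(c_*^4))$, this range contains both inputs of the original theorems:

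- (i) the parameter-dependent constant $\lambda_0=1/c_*$;
- (ii) the parameter-free choice $\lambda_0=(\log\log d)^{-1/4}$.

### 5.1 With the Margin Condition

**Assumption 5.1** (Margin condition). The best arm is almost surely unique, and $\mathbb P(0<|\langle A^k-A^l,\theta\rangle|\le y)\le C_{\rm m}y$ for all $k\ne l$ and $y>0$.

Ariu et al. do not display the uniqueness clause, but they invoke it as part of this assumption in proving their Lemma 5.8. It is automatic for contexts with a density. We use it only to improve $s_0^2\log T$ to $s_0\log T$.

**Theorem 5.2.** *Under Assumptions 3.1–3.5 and 5.1, Algorithm 1 with any input satisfying (2), in particular (i) or (ii), satisfies for all $T\ge2$*
$$R(T)\lesssim\tau+s_0\log T .$$

### 5.2 Without the Margin Condition

**Theorem 5.3.** *Under Assumptions 3.1–3.5, Algorithm 1 with any input satisfying (2), in particular (i) or (ii), satisfies for all $T\ge2$*
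$$R(T)\lesssim\tau+\sqrt{s_0T}.$$

### 5.3 Outline of the Proof of the Theorems

Throughout this subsection, Assumptions 3.1–3.5 and condition (2) hold. Appendix A derives the theorems from the lemmas below, and Appendix B proves the lemmas. Only Lemma 5.7 is specific to Algorithm 1. The others hold for every greedy policy.

**(1) The Good Event.** Put $\kappa=1/(2\nu C_{\rm b})$. Let $\mathcal E_t$ be the event that $\|\xi_t\|_\infty\le\lambda_t/8$ and that, for all $x$,
$$\kappa\|x\|_\Sigma^2-\frac{\lambda_0}{s_0}\|x\|_1^2\ \le\ \|x\|_{\hat\Sigma_t}^2\ \le\ K\|x\|_\Sigma^2+\frac{\lambda_0}{s_0}\|x\|_1^2. \tag{3}$$

**Lemma 5.4.** *For every $\beta$, $\kappa\Sigma\preceq M_K(\beta)\preceq K\Sigma$. Moreover, $\sum_{t\ge2}\mathbb P(\mathcal E_t^c)\lesssim\tau$.*

**(2) Lower Bounds on the Gram Matrices.** The first lemma concerns $\Sigma$ and the second concerns $\hat\Sigma_t$.

**Lemma 5.5.** *For all $x$,*
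$$\|x\|_2^2\lesssim\|x\|_\Sigma^2+\frac{\|x_{S^c}\|_1^2}{s_0-s+\sqrt{s_0}}. \tag{4}$$
*On the cone, $\|x\|_1^2\lesssim s\|x\|_\Sigma^2$.*

**Lemma 5.6.** *On $\mathcal E_t$, we have $\|x\|_{\hat\Sigma}^2\ge\frac\kappa2\|x\|_\Sigma^2$ if $x$ is in the cone or is supported on an admissible set. On the same event, least squares on any admissible $B$ is unique, and its error $w$ satisfies $\|w\|_2\lesssim\|w\|_\Sigma\lesssim\|\xi_B\|_2$.*

**(3) Exact Recovery of the Support.** Let $\theta_t^\circ$ be least squares on the true support $S$. The next lemma is the core of the proof.

**Lemma 5.7.** *There is a constant $C_1\ge1$ such that the following holds on $\mathcal E_t$.*

*(a) Every $\beta\in\mathcal C_t$ satisfies $\|\beta-\theta\|_\Sigma^2\lesssim\lambda_0s\rho_t^2$.*

*(b) If $t\ge t_1:=C_1s_0\tau$, then $\hat S_2=S$ and $\hat\theta_{t+1}=\theta_t^\circ$.*

**(4) Instantaneous Regret on the True Support.** Let $L(x)$ be the expected regret of one round played greedily with the fixed vector $\theta+x$. Put $\Delta_t=\mathbb E[L(\theta_t^\circ-\theta)\mathbf 1_{\mathcal E_t}]$. Let $N_t$ be the number of suboptimal pulls in the first $t$ rounds.

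**Lemma 5.8.** *(a) We have $L(x)\lesssim\|x\|_\Sigma$ and $\Delta_t\lesssim\sqrt{s_0/t}$.*

*(b) Under Assumption 5.1, we have $L(x)\lesssim\|x\|_1^2$ and*
$$\Delta_t\lesssim\min\Big\{\frac{s_0^2}t,\ \frac{s_0}t+s_0^4\rho_t^2\,\frac{1+\mathbb EN_t}{t}\Big\}.$$

## 6 Hard Instances for the Original Algorithm

This section shows that the algorithm had to be changed. All three propositions concern the original TH Lasso bandit, whichever Lasso minimizer it selects. They are proved in Appendix C.

The support recovery lemma of Ariu et al. requires $s_0\lambda_t\lesssim\theta_{\min}$. Their proof of the theorems checks only $\lambda_\tau\lesssim1/s_0$, which is weaker by a factor $s_0$. In fact, the threshold can erase the whole estimate long after round $\tau$.

**Proposition 6.1.** *Let $\lambda_0$ be any fixed positive number, or $(\log\log d)^{-1/4}$. For all large $s_0$, there is an instance with $d=s_0^4$ and independent Gaussian noise on which $R(s_0^3)\ge s_0^3/4$. It satisfies Assumptions 3.1–3.5 and 5.1 with absolute constants.*

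On this instance both claimed bounds are $\mathcal O(s_0^2\log^3s_0)$.

Enlarging $\tau$ is not enough. The proof of their Lemma 5.7 applies a martingale inequality to the coordinates in $\hat S_1$ as if that set were fixed. However, a false positive can be selected precisely because its noise is large.

**Proposition 6.2.** *Let $K=s_0=2$. There is an absolute constant $c>0$ with the following property. For arbitrarily large $d$, every $\lambda_0>0$ and all $T\ge T_0(d,\lambda_0)$, there are two instances satisfying Assumptions 3.1–3.5 with absolute constants such that:*

- *on the first, Assumption 5.1 also holds with an absolute constant, and $R(T)\ge c\log d\log T$;*
- *on the second, $R(T)\ge c\sqrt{T\log d}$.*

Taking $d$ large and then $T$ large contradicts both claimed bounds, even if their constants may depend on $s_0$. These rates are the true ones for large $T$.

**Proposition 6.3.** *Under Assumptions 3.1–3.5 and (2), $R(T)\lesssim s_0^2\tau+\sqrt{s_0T\log d}$. If Assumption 5.1 also holds, $R(T)\lesssim s_0^2\tau+s_0^2\log d\log T$.*

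## 7 Conclusion

The regret bounds announced for TH Lasso bandit can be attained under the announced assumptions, but not by the published rule. Two guarded passes of thresholding recover the support exactly, which reduces the analysis to least squares on a fixed set of coordinates.

Proposition 6.2 uses noise whose variance depends on the context, as the model allows. We leave open whether, for fixed $s_0$, the original rule has the additive rates when the noise is i.i.d., independent of the contexts, and the Lasso solution is unique.

# Appendix

## A Proof of Theorems

Condition (2) forces $\log\log d\ge1$. Hence $\tau\ge s_0^2$ and $1\lesssim\log\tau\lesssim\log(2s_0)\log\log d$, so that
$$s_0^2\log d\,\log\tau\lesssim\tau. \tag{5}$$

A round costs at most $2s_As_1$. By Lemma 5.4, the first two rounds and the rounds $t+1$ for which $\mathcal E_t$ fails cost $\lesssim\tau$ in total. By Lemmas 5.7(a) and 5.8(a), the remaining rounds with $t<t_1$ cost at most a constant times
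$$\sum_{t<t_1}\sqrt{s_0}\,\rho_t\lesssim\sqrt{s_0t_1\log t_1\log d}\lesssim\sqrt{\tau\cdot s_0^2\log d\log\tau}\lesssim\tau .$$
Lemma 5.7(b) therefore gives
$$R(T)\lesssim\tau+\sum_{2\le t<T}\Delta_t. \tag{6}$$

**Proof of Theorem 5.3 (without margin).** Insert $\Delta_t\lesssim\sqrt{s_0/t}$ into (6). ∎

**Proof of Theorem 5.2 (with margin).** Separate the suboptimal pulls that lose at most $t^{-1/4}$ from those that lose more. The margin condition and Theorem 5.3 give
$$\mathbb EN_t\le K^2C_{\rm m}t^{3/4}+t^{1/4}R(t)\lesssim\tau t^{3/4}.$$
Since $s_0^4\log d\lesssim\tau^2$ and $\log t\lesssim t^{1/20}$, Lemma 5.8(b) yields $\Delta_t\lesssim s_0/t+\tau^3t^{-6/5}$. Thus $\Delta_t\lesssim s_0/t$ for $t\ge\tau^{15}$. For smaller $t$ use $\Delta_t\lesssim s_0^2/t$, whose sum is $\lesssim s_0^2\log\tau\lesssim\tau$. Now apply (6). ∎

## B Proof of Lemmas

The constants below do not depend on $c_*$. By (2), we may therefore assume that any of them multiplied by $\lambda_0$ is as small as we need.

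### B.1 Proof of Lemma 5.4

Negating all arms reverses their order, so Assumption 3.3 gives $M_1(\beta)\preceq\nu M_K(\beta)$. With Assumption 3.4,
$$\tfrac1KM_K\preceq\Sigma=\tfrac1K\textstyle\sum_kM_k\preceq C_{\rm b}(M_1+M_K)\preceq2\nu C_{\rm b}M_K .$$

Given the earlier rounds, $A_iA_i^\top$ has mean $M_K(\hat\theta_i)$. Let $\bar\Sigma_t=\frac1t\sum_{i\le t}M_K(\hat\theta_i)$, which lies between $\kappa\Sigma$ and $K\Sigma$. The Azuma–Hoeffding inequality states that an average of $t$ martingale differences bounded by $b$ exceeds $\delta$ in absolute value with probability at most $2e^{-t\delta^2/(2b^2)}$. Hence
$$\mathbb P\Big(\max_{j,k}|(\hat\Sigma_t-\bar\Sigma_t)_{jk}|>\delta\Big)\le2d^2e^{-t\delta^2/(8s_A^4)}. \tag{7}$$
Outside this event, with $\delta=\lambda_0/s_0$, inequality (3) holds. The right side of (7), capped at $1$, sums over $t$ to $\lesssim\lambda_0^{-2}s_0^2\log d\lesssim\tau$.

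For fixed $u\in\mathbb R^d$ and $z\in\mathbb R$, the process $\exp\big(zt\langle u,\xi_t\rangle-z^2\sigma^2t\|u\|_{\hat\Sigma_t}^2/2\big)$ is a supermartingale starting at $1$. Markov's inequality with $z=\pm y/(\sigma^2b)$ gives, for $y,b>0$,
$$\mathbb P\big(|\langle u,\xi_t\rangle|\ge y,\ \|u\|_{\hat\Sigma_t}^2\le b\big)\le2e^{-ty^2/(2\sigma^2b)}. \tag{8}$$
Apply this to the coordinate vectors, with $b=s_A^2$:
$$\mathbb P(\|\xi_t\|_\infty>\lambda_t/8)\le2d\,e^{-\gamma\log t\log d},\qquad\gamma=\frac{\lambda_0^2}{64\sigma^2s_A^2}. \tag{9}$$
By (2), $\gamma\log\log d\ge4$. For $t\ge\log d$, both $\gamma\log t$ and $\gamma\log d$ are then at least $4$, so (9) is at most $2/t^2$. Smaller values of $t$ contribute at most $\log d$. ∎

### B.2 Proof of Lemma 5.5

Let $k=\lfloor s_0-s+4\nu C_{\rm b}\sqrt{s_0}/\phi_0^2\rfloor$ and $\mu=\|x_{S^c}\|_1$. Adding at most $k$ indices to $S$ gives an admissible set, and $k+1\gtrsim s_0-s+\sqrt{s_0}$. If $k=0$ or $\mu=0$, then (4) follows from
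$$\|x\|_2\le\|x_S\|_2+\mu\lesssim\|x_S\|_\Sigma+\mu\lesssim\|x\|_\Sigma+\mu.$$
Otherwise, draw independent vectors $Y_1,\dots,Y_k$, each equal to $\mu\,\mathrm{sign}(x_j)e_j$ with probability $|x_j|/\mu$, for $j\notin S$. The vector $\tilde x=x_S+\frac1k\sum_iY_i$ has mean $x$ and is supported on an admissible set. So (4) follows from
$$\alpha\|x\|_2^2\le\alpha\,\mathbb E\|\tilde x\|_2^2\le\mathbb E\|\tilde x\|_\Sigma^2\le\|x\|_\Sigma^2+s_A^2\mu^2/k .$$

On the cone, Assumption 3.2 gives $\|x\|_1^2\lesssim s_0\|x\|_\Sigma^2$, which suffices if $s\ge s_0/2$. If $s<s_0/2$, inserting this bound into (4) gives $\|x\|_2^2\lesssim\|x\|_\Sigma^2$. We conclude with $\|x\|_1^2\le16s\|x\|_2^2$. ∎

### B.3 Proof of Lemma 5.6

By Assumptions 3.2 and 3.5, vectors of either kind satisfy $\|x\|_1^2\lesssim s_0\|x\|_\Sigma^2$. The first claim follows from (3), because $\lambda_0$ is small. It implies that least squares on $B$ is unique. Since $S\subseteq B$, the normal equations for (1) give
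$$\alpha\|w\|_2^2\le\|w\|_\Sigma^2\lesssim\|w\|_{\hat\Sigma}^2=\langle\xi_B,w\rangle\le\|\xi_B\|_2\|w\|_2 ,$$
which proves the error bound. ∎

### B.4 Proof of Lemma 5.7

**(a)** By (1) and $\|\xi\|_\infty\le\lambda/8$, every $x$ satisfies
$$F(\theta+x)-F(\theta)\ge\|x\|_{\hat\Sigma}^2+\tfrac34\lambda\|x_{S^c}\|_1-\tfrac54\lambda\|x_S\|_1. \tag{10}$$
The right side equals $\|x\|_{\hat\Sigma}^2+\frac\lambda4\|x\|_1+\frac\lambda2(\|x_{S^c}\|_1-3\|x_S\|_1)$. Off the cone, the last term is positive. On the cone, it is at least $-C\lambda\sqrt s\,\|x\|_{\hat\Sigma}$, by Lemmas 5.5 and 5.6. In both cases,
$$F(\theta+x)-F(\theta)\ge\tfrac12\|x\|_{\hat\Sigma}^2+\tfrac\lambda4\|x\|_1-C's\lambda^2. \tag{11}$$
For the Lasso error $v=\beta^{(0)}-\theta$, the left side is at most zero. Hence
$$\|v\|_1\lesssim s\lambda,\qquad F(\theta)-F(\beta^{(0)})\lesssim s\lambda^2,\qquad n\le s+\frac{\|v\|_1}{4\lambda}\lesssim s. \tag{12}$$
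For $\theta+x\in\mathcal C$, the left side of (11) is at most $n\lambda\rho\lesssim s\lambda\rho$. Thus $\|x\|_{\hat\Sigma}^2\lesssim\lambda_0s\rho^2$ and $\|x\|_1\lesssim s\rho$. Now (3) gives (a).

**(b)** Let $h=\rho\sqrt n$ be the threshold. By (5), a large enough $C_1$ makes $s_0^{3/2}\rho_t$ smaller than any prescribed positive constant for all $t\ge t_1$. Using (12) and $\theta_{\min}\ge s_2/s_0$, we can thus ensure
$$\max\{h,4\lambda\}\le\theta_{\min}/2,\qquad\|v\|_1\le s\,\theta_{\min}/4 .$$
Each $j\in S\setminus\hat S_0$ has $|v_j|\ge\theta_{\min}/2$. There are at most $s/2$ such indices, so $n\ge s/2$.

*Both $\theta$ and $\theta^\circ$ lie in $\mathcal C$.* We have $\ell(\theta^\circ)\le\ell(\theta)$, and Lemma 5.6 gives $\|\theta^\circ-\theta\|_1\lesssim\sqrt s\|\xi_S\|_2\le s\lambda$. By (12), both $F(\theta)$ and $F(\theta^\circ)$ exceed $\min F$ by $\lesssim s\lambda^2$. The slack allowed in $\mathcal C$ is $n\lambda\rho\ge s\lambda^2/(2\lambda_0)$, which is larger.

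*The first pass is accurate in $\ell_2$.* Let $J$ be the symmetric difference of $\hat S_1$ and $S$. Each $j\in J$ has $|v_j|\ge h$, so
$$|J|\le\|v\|_1/h\lesssim\lambda_0\sqrt s .$$
Put $x=\beta^{(1)}-\theta$. Since $\theta\in\mathcal C$, we have $\|\beta^{(1)}_{\hat S_1^c}\|_1\le\|\theta_{\hat S_1^c}\|_1$. By the triangle inequality, $\|x_{S^c\setminus\hat S_1}\|_1\le\|x_{S\setminus\hat S_1}\|_1$. Therefore
$$\|x_{S^c}\|_1\le\|x_J\|_1\le\sqrt{|J|}\,\|x\|_2 .$$
Inequality (4) and part (a) now give $\|x\|_2^2\lesssim\lambda_0s\rho^2+\lambda_0\|x\|_2^2$. As $\lambda_0$ is small, $\|x\|_2^2<s\rho^2/2\le h^2$.

*The second pass is exact.* From $\|x\|_\infty<h\le\theta_{\min}/2$ we get $\hat S_2=S$. Since $\theta^\circ\in\mathcal C$, the refit on $S$ returns $\theta^\circ$. ∎

### B.5 Proof of Lemma 5.8

For a pair $k\ne l$ of arms in a fresh draw from $p_A$, write $D=A^k-A^l$ and $g=\langle D,\theta\rangle$. If arm $k$ is best and $\theta+x$ selects arm $l$, then the loss is $g$ and $g\le|\langle D,x\rangle|$. Hence
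$$L(x)\le\sum_{k\ne l}\mathbb E\big[g\,\mathbf 1\{0<g\le|\langle D,x\rangle|\}\big]. \tag{13}$$
Put $w=\theta_t^\circ-\theta$. On $\mathcal E_t$, Lemma 5.6 gives $\|w\|_2\lesssim\|w\|_\Sigma\lesssim\|\xi_S\|_2$. Orthogonality of martingale differences gives $\mathbb E\|\xi_S\|_2^2\le\sigma^2s_A^2s_0/t$.

**(a)** Each term of (13) is at most $\mathbb E|\langle D,x\rangle|\le2\sqrt K\|x\|_\Sigma$. Both claims follow.

**(b)** The margin condition gives, for $y>0$,
$$\mathbb E[g\mathbf 1\{0<g\le y\}]\le C_{\rm m}y^2,\qquad\mathbb E[g\mathbf 1\{g>0\}e^{-g^2/y^2}]\le C_{\rm m}y^2. \tag{14}$$
The second inequality follows from the first by writing $e^{-g^2/y^2}=\int_0^\infty e^{-z}\mathbf 1\{g\le y\sqrt z\}\,dz$ for $g>0$. Since $|\langle D,x\rangle|\le2s_A\|x\|_1$, we get $L(x)\lesssim\|x\|_1^2$. Hence $\Delta_t\lesssim s_0\mathbb E\|\xi_S\|_2^2\lesssim s_0^2/t$.

For the other bound, restrict all vectors and matrices to the coordinates in $S$. Let $H=M_K(\theta)$, $G=\hat\Sigma_t-H$ and $u=H^{-1}D$. By Lemma 5.4, $H\succeq\kappa\Sigma\succeq\kappa\alpha I$, so
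$$\|u\|_2^2\lesssim\|u\|_\Sigma^2\lesssim D^\top H^{-1}D\lesssim s_0 .$$
On $\mathcal E_t$, inequality (3) then gives $\|u\|_{\hat\Sigma}^2\lesssim s_0$, and we also have $\|w\|_2\lesssim\sqrt{s_0}\rho$. The normal equations read $Hw=\xi-Gw$. Thus, on $\mathcal E_t$,
$$|\langle D,w\rangle|\le|\langle u,\xi\rangle|+Y,\qquad Y=Cs_0\rho\|G\|_F .$$
The event in (13) therefore requires $g\le2|\langle u,\xi\rangle|$ or $g\le2Y$.

The fresh vector $D$ is independent of the first $t$ rounds. Given $D$, inequality (8) shows that the first alternative and $\mathcal E_t$ hold together with probability at most $2e^{-ctg^2/s_0}$, for a constant $c>0$. Given the first $t$ rounds, $Y$ is fixed. The two inequalities in (14) therefore yield
$$\Delta_t\lesssim s_0/t+\mathbb EY^2 .$$

The best arms of the successive rounds are i.i.d. with second moment $H$. By uniqueness, they are the pulled arms in all but $N_t$ rounds. So each entry of $G$ is an average of $t$ bounded, centered i.i.d. variables, plus a term of size at most $2s_A^2N_t/t$. As $N_t\le t$, this gives $\mathbb E\|G\|_F^2\lesssim s_0^2(1+\mathbb EN_t)/t$, and the claim follows. ∎

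## C Proof of Propositions

Here $\hat S_1$ and $\hat\theta_{t+1}$ are those of the original algorithm, and $v=\beta^{(0)}-\theta$. Whenever $\|\xi\|_\infty\le\lambda/8$, inequality (10) gives
$$\|v\|_1\le\tfrac83\|v_S\|_1,\qquad\|v\|_{\hat\Sigma}^2\le\tfrac54\lambda\|v_S\|_1. \tag{15}$$

Both counterexamples have two arms, $X$ and $-X$, where $X$ has a symmetric law. Then $\nu=1$, Assumption 3.4 is vacuous (take $C_{\rm b}=2$), and $M_K(\beta)=\Sigma=\mathbb E[XX^\top]$ for all $\beta$. The noise will be conditionally symmetric, and $\ell_t$ is unchanged when a pair $(A_i,r_i)$ is negated. So the estimates have the same law as if $X$ were pulled in every round, and we may treat the sample as i.i.d.

### C.1 Proof of Proposition 6.1

Let $s=s_0$, and let $\theta$ have $s$ coordinates equal to $1/s$ and the rest zero. Let $X_j=2(Z+W_j)$, where $Z$ is uniform on $[-1,1]$, the $W_j$ are random signs, and all are independent. The noise is standard Gaussian. Then $\Sigma\succeq4I$, and $\langle X,\theta\rangle$ has density at most $1/4$. All the assumptions hold with absolute constants.

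Let $s^3/2\le t<s^3$. For large $s$, we have $s^{-3/2}\le\lambda\le1/(8s)$. By (7) and (9), with probability tending to one uniformly in $t$, we have $\|\xi\|_\infty\le\lambda/8$ and all entries of $\hat\Sigma-\Sigma$ are at most $1/(8s)$ in absolute value.

On this event, (15) gives $\|v\|_1^2\le8s\|v\|_2^2$. Hence $3\|v\|_2^2\le\|v\|_{\hat\Sigma}^2\le\frac54\lambda\sqrt s\|v\|_2$, so $\|v\|_2\le\lambda\sqrt s$. Each $j\in S\setminus\hat S_0$ has $|v_j|\ge4\lambda$, so $n\ge15s/16$. Therefore
$$\|\beta^{(0)}\|_\infty\le1/s+\lambda\sqrt s\le2\lambda\sqrt s<4\lambda\sqrt n .$$
Thus $\hat S_1=\emptyset$ and $\hat\theta_{t+1}=0$. The next arm is chosen at random, at an expected cost of $\mathbb E|\langle X,\theta\rangle|\ge2\mathbb E|Z|=1$. Summing over $t$ completes the proof. ∎

### C.2 Proof of Proposition 6.2

**The instance.** Put $a=1/5$, $m=2000$ and $\eta=1/T$. There is one coordinate labeled $0$, and there are $N$ blocks of coordinates $(i,0),\dots,(i,m)$, for $1\le i\le N$. So $d=1+N(m+1)$. Let $\theta=e_0$.

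Let $U$ be symmetric on $[-1,1]$ with $\mathbb EU^2=1/3$. Let $Z$, $Q$ and $W_{il}$ ($1\le l\le m$) be random signs. All these variables are independent. With $W_i=\frac1m\sum_lW_{il}$, set
$$X_0=aU,\qquad X_{i0}=a\big(2U+Z+(1+\eta Q)W_i\big),\qquad X_{il}=a(2U+Z-W_{il}).$$
The noise is $\mathbf 1\{Q=1\}$ times an independent standard Gaussian, so that $Q\varepsilon=\varepsilon$.

**The assumptions.** We have $\|X\|_\infty\le1$. Write $\bar x=\sum_{j\ne0}x_j$. Then $\|x\|_\Sigma^2=q(x)+a^2\eta^2\sum_ix_{i0}^2/m$, where
$$q(x)=a^2\Big[\tfrac13(x_0+2\bar x)^2+\bar x^2+\sum_{i}\sum_{l\ge1}(x_{il}-x_{i0}/m)^2\Big].$$
By Cauchy–Schwarz, $q(x)\ge a^2x_0^2/7$, so Assumption 3.2 holds with $\phi_0^2=1/175$.

Admissible sets then have size at most $2+1400\sqrt2<m$. A vector supported on such a set has a zero in every block, so $|x_{i0}|/m\le\max_{l\ge1}|x_{il}-x_{i0}/m|$ for each $i$. Hence $\|x\|_2^2$ is at most an absolute constant times $q(x)$, which is Assumption 3.5.

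**The limit of the Lasso.** Fix $N$ and $\lambda_0$, and let $t\to\infty$. The limits below hold along any sequence of horizons $T\ge t$ and laws of $U$, so they are uniform in both. By Chebyshev's inequality, $\xi$ and $\hat\Sigma-\Sigma$ are $O_P(t^{-1/2})=o_P(\lambda)$.

As in Knight and Fu (2000), we rescale the objective. By (1), the convex function $y\mapsto\lambda^{-2}(F(\theta+\lambda y)-F(\theta))$ converges in probability, uniformly on compact sets, to $q(y)+y_0+\sum_{j\ne0}|y_j|$. With $z=y_0+2\bar y$, this limit equals
$$\Big(\frac{a^2z^2}3+z\Big)+(a^2\bar y^2-\bar y)+\Big(\sum_{j\ne0}|y_j|-\bar y\Big)+a^2\sum_i\sum_{l\ge1}(y_{il}-y_{i0}/m)^2 .$$
The four terms can be minimized simultaneously. The minimizers form the compact set
$$\mathcal M=\Big\{y:\ z=-\tfrac{75}2,\quad y_{il}=y_{i0}/m\ge0\ \ (l\ge1),\quad\textstyle\sum_iy_{i0}=\tfrac{25}4\Big\}.$$
By convexity, the distance from $v/\lambda$ to $\mathcal M$ tends to zero in probability.

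**The Lasso selects the noisiest block.** Let $\hat{\mathbb E}$ denote the average over the first $t$ rounds. Put $\zeta_0=\sqrt t\,\hat{\mathbb E}[Z\varepsilon]$ and $\zeta_i=\sqrt t\,\hat{\mathbb E}[W_i\varepsilon]$. These converge jointly in law to independent centered Gaussians, with variances $1/2$ and $1/(2m)$ respectively. Let $i^*$ maximize $\zeta_i$ over $i\ge1$.

Let $p_i=e_{i0}+\frac1m\sum_{l\ge1}e_{il}$. The optimality conditions of the Lasso give
$$\hat{\mathbb E}\big[\langle X,p_i\rangle(\varepsilon-\langle X,v\rangle)\big]\le\lambda,$$
with equality if all entries of $\beta^{(0)}$ in block $i$ are positive. Now $\langle X,p_i\rangle=a(4U+2Z+\eta QW_i)$. So a block with all entries positive must maximize, over $i$,
$$\sqrt t\,\hat{\mathbb E}\big[QW_i(\varepsilon-\langle X,v\rangle)\big]=\zeta_i+o_P(1).$$
Here we used $Q\varepsilon=\varepsilon$, $\ \hat{\mathbb E}[QW_iX]=O(\eta)+O_P(t^{-1/2})$ and $v=O_P(\lambda)$.

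The limiting Gaussians have no ties. Hence, with probability tending to one, every block other than $i^*$ has a non-positive entry. By the form of $\mathcal M$, those blocks of $v/\lambda$ tend to zero. It follows that $v_{i^*0}/\lambda\to25/4$ and $v_{i^*l}/\lambda\to25/(4m)$ for $l\ge1$. Since $25/4>4\sqrt2$, with probability tending to one
$$\hat S_0=\hat S_1=\{0,(i^*,0)\}.$$

**The regret.** On this event, least squares gives $\langle X,\hat\theta_{t+1}\rangle=\hat aU+\hat bV$, where $V=Z+(1+\eta Q)W_{i^*}$. The normal equations for these two regressors, applied to each of the $N$ possible values of $i^*$, give
$$\hat a=a+o_P(1),\qquad\sqrt t\,\hat b=\frac{\zeta_0+\zeta_{i^*}}{1+1/m}+o_P(1).$$
For large $N$, the limiting probability that $\zeta_0\ge0$ and $\zeta_{i^*}\ge\sqrt{\log N/(2m)}$ exceeds $1/3$. Put $b_t=\frac1{100}\sqrt{\log N/t}$. There is thus a $t_0=t_0(N,\lambda_0)$ such that, for $t_0\le t\le T$, we have $b_t\le1/2$ and
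$$\mathbb P(0<\hat a<1,\ \hat b\ge b_t)\ge1/4 .$$

In the next round, $V\ge1$ with probability at least $1/4$, independently of $U$. If also $-b_t\le U<0$, the algorithm pulls $X$ and loses $2a|U|$. So round $t+1$ has expected regret at least
$$\tfrac a8\,\mathbb E\big[|U|\,\mathbf 1\{-b_t\le U<0\}\big].$$

For the first instance, take $U$ uniform on $[-1,1]$. Assumption 5.1 holds, and the expectation equals $b_t^2/4$. For the second, take $U$ uniform on the four points $\pm b_T$ and $\pm\sqrt{2/3-b_T^2}$. The expectation is then at least $b_T/4$. Sum over $t_0\le t<T$, and note that $\log N\ge\frac12\log d$ for large $N$. ∎

### C.3 Proof of Proposition 6.3

Work on $\mathcal E_t$, and put $\phi^2=\phi_0^2/(4\nu C_{\rm b})$. By (15), $v$ lies in the cone. Lemma 5.6 and Assumption 3.2 give $\phi^2\|v_S\|_1^2\le s_0\|v\|_{\hat\Sigma}^2$. Using (15) again, we get $\|v\|_1\le4s_0\lambda/\phi^2$, and hence $n\lesssim s_0$.

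By (5), a large enough constant $C$ makes $s_0^2\rho_t$ smaller than any prescribed positive constant for $t\ge Cs_0^2\tau$. For such $t$, we have $\|v\|_1+4\lambda\max\{1,\sqrt n\}<\theta_{\min}$, so $S\subseteq\hat S_1$. If $|\hat S_1|>s_0$, then $n>s_0$ and
$$|\hat S_1\setminus S|\le\frac{\|v\|_1}{4\lambda\sqrt{s_0}}\le\frac{\sqrt{s_0}}{\phi^2}.$$
In either case, $\hat S_1$ is admissible.

Lemma 5.6 holds for all admissible sets at once. So $w=\hat\theta_{t+1}-\theta$ satisfies $\|w\|_\Sigma\lesssim\sqrt{s_0}\|\xi\|_\infty$ and $\|w\|_1\lesssim s_0\|\xi\|_\infty$. Integrating (8), after a union bound over the coordinates, gives $\mathbb E\|\xi_t\|_\infty^2\lesssim(\log d)/t$. Apply the two bounds on $L$ in Lemma 5.8 and sum over $t$. The rounds with $t<Cs_0^2\tau$, and those where $\mathcal E_t$ fails, cost $\lesssim s_0^2\tau$ by Lemma 5.4. ∎
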